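# How Many Counterexamples Must a Synthesizer Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexample-guided inductive synthesis (CEGIS) computes each candidate program from counterexamples returned by a verifier. Jha and Seshia asked how the choice of counterexamples and the memory of the learner affect convergence. We study deterministic learners that propose programs from the given class and retain a bounded number of counterexamples and bits. With minimal counterexamples, 2d+2 stored counterexamples suffice to identify any countable class of VC dimension d. With arbitrary counterexamples, no function of d suffices. We give an explicit family of recursive languages, of VC dimension at most 6 and teaching dimension at most 2, on which every such learner can be made to run forever. In particular, the recent proper sample compression theorem for VC classes has no incremental version. For finite classes we determine the worst-case number of counterexamples that must be stored. It is linear in the Littlestone dimension, even when the VC dimension is constant.

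## 1 Introduction

Many program synthesizers alternate between a learner and a verifier [19]. The learner picks a candidate from a syntactically restricted class, and the verifier either accepts it or returns an example on which it is wrong. The examples accumulate, and each one enlarges the learner's next search problem. It would be useful to keep only a few of them. The risk is that a learner which forgets an example may return to a candidate that has already failed.

Jha and Seshia [12] developed a theory of this loop in which both the verifier and the learner's memory can vary. They found that minimal counterexamples are no more powerful than arbitrary ones, even for finite memory learners. Two features of their model are relevant here.

1. *A program costs one unit of memory.* The learner may store the index of any program, however large.
2. *The verifier accepts auxiliary queries.* Their simulation finds a minimal counterexample by submitting singleton languages, which need not belong to the class.

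We instead require every query to be a program of the class, and we count everything that the learner retains between iterations. The two kinds of counterexample then differ sharply. Our contributions are as follows.

1. **Arbitrary counterexamples can require unbounded memory.** Our main result gives one class of VC dimension at most 6 that no learner with finitely many stored counterexamples and bits can identify (Theorem 5.3). Every such learner fails on almost all sufficiently long target programs, whatever its computational power.
2. **Minimal counterexamples require little memory.** For a countable class of VC dimension d, it suffices to store 2d+2 of them and nothing else (Theorem 5.1).
3. **The lower bound is tight in the Littlestone dimension.** For a finite class of Littlestone dimension λ, it suffices to store 2λ+1 arbitrary counterexamples and O(dλ) bits (Theorem 6.1). Some classes with d ≤ 6 need Ω(λ) stored counterexamples.

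Section 2 defines the model and Section 3 discusses earlier work. Section 4 collects notation and standard facts. The separation is proved in Section 5 and the results for finite classes in Section 6. Section 7 lists open problems.

## 2 CEGIS with Bounded Example Memory

Let E be a domain of examples and C a nonempty class of concepts, or languages, over E. We identify a concept with its indicator function. A labeled example (x,y) *refutes* c if c(x) ≠ y.

A *specification* is a set S of labeled examples that leaves some member of C unrefuted. Such members are *correct*. The specification is *complete* if it consists of all examples, labeled by one target in C. The learner sees S only through a verifier.

**Definition 2.1.** Given a candidate c ∈ C, the verifier CHECK returns ⊥ if c is correct. Otherwise it nondeterministically returns a member of S that refutes c. When E ⊆ ℕ, the verifier MINCHECK does the same, but always chooses the refuting example with the least x.

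For complete specifications, these are equivalence queries [1].

**Definition 2.2.** A *(k,b)-learner* has k registers and b bits. Each register is empty or holds one labeled example. Initially the registers are empty and the bits are zero. The learner consists of two functions.

- The *proposal function* maps each state to a member of C.
- The *update function* maps each state and labeled example to a new state. Every nonempty register of the new state holds either that example or the content of an old register.

The functions may depend on C and need not be computable. A learner *converges* on S if every dialogue with the verifier ends with ⊥. It *identifies* C if it converges on every complete specification.

**Example 2.1.** A synthesizer that calls a deterministic solver on at most k retained counterexamples, and decides which to evict using b bits of bookkeeping, is a (k,b)-learner. Enumeration of a finite class is a (0, ⌈log |C|⌉)-learner.

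**Definition 2.3.** The set cegis_reg consists of the countable classes over ℕ that some (k,b)-learner identifies with CHECK. The set mincegis_reg is defined in the same way with MINCHECK.

## 3 Background and Related Work

### 3.1 Formal Synthesis

The equivalence of minimal and arbitrary counterexamples is Theorem 5.1 of [12]. Besides the two features noted above, that model has a stream of positive examples and one-sided counterexamples. Our separation concerns a different model and does not contradict that theorem.

### 3.2 Machine Learning Theory

Floyd [7] studied learners that save a bounded number of examples. She called such a learner *acyclic* if it never reinstates a rejected hypothesis, and she proved acyclicity for several geometric classes. On a finite class, an acyclic learner whose hypotheses lie in the class must converge. Our results therefore show that the storage of such learners cannot be bounded in terms of the VC dimension.

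The closest work concerns sample compression, where the retained examples are selected after the whole sample has been seen. Moran and Yehudayoff [16] showed that every VC class has a compression scheme of bounded size. Chernikov [5] obtained size 2^{O(d)} with *proper* reconstruction, meaning that the output lies in the class. Hanneke and Shaeiri [9] proved a matching lower bound of 2^{Ω(d)}.

If a (k,b)-learner converges on all finite specifications, its final states form a proper compression scheme. Thus [9] gives an exponential lower bound for such learners, and [5] shows that compression arguments cannot give more. Our lower bound is unbounded at fixed d. A short description of the target always exists, but the verifier can keep the learner from collecting it.

Raz [17] proved memory lower bounds for learning parities, a class of large VC dimension. Braverman et al. [4] bound the number of equivalence queries for a family of verifiers that includes MINCHECK, without restricting memory.

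### 3.3 Learning of Formal Languages

Within Gold's framework [8], Lange and Zeugmann [13] studied bounded example memory. Jain and Kinber [11] compared least, bounded and arbitrary counterexamples for iterative learners. In both models the learner keeps its previous conjecture, which can encode an unbounded amount of information.

## 4 Theoretical Analysis: Preliminaries

Logarithms are in base 2. A set is *shattered* by C if C realizes all its labelings. The VC dimension VC(C) is the largest size of a shattered set. The *teaching dimension* is the least r such that every concept is the only one consistent with some r labeled examples.

The *Littlestone dimension* LD(C) is the largest depth of a complete binary decision tree, with an example at each internal node, in which every leaf is reached by some concept. We set LD(∅) = −1. For finite nonempty classes, VC(C) ≤ LD(C) ≤ log |C|.

We use four standard facts.

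- **(F1)** If C is finite and nonempty and x ∈ E, at least one of {c : c(x)=0} and {c : c(x)=1} has Littlestone dimension less than LD(C) [15].
- **(F2)** A set system of VC dimension at most a has at most (z+1)^a traces on z points [18].
- **(F3)** Exchanging the roles of points and sets in a system of VC dimension d gives a *dual* system of VC dimension less than 2^{d+1} [3].
- **(F4)** There is an absolute constant K such that the following holds for every finite set system of VC dimension at most a, where a ≥ 1, every distribution on its points, and every 0 < γ ≤ 1. Some set of at most Kaγ⁻¹ log(2/γ) points meets every set of measure at least γ [10]. Some nonempty multiset of at most Kaγ⁻² log(2/γ) points estimates the measure of every set to within γ [14].

## 5 Theoretical Analysis: Results

### 5.1 Minimal Counterexamples

A minimal counterexample reveals a whole prefix of the target. We show that the learner can describe this prefix by a few examples, and can make the verifier supply exactly those examples.

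**Theorem 5.1.** *Let C be a countable class over E ⊆ ℕ with VC(C) = d < ∞. Some (2d+2, 0)-learner identifies C with MINCHECK. If C is finite, the learner can be chosen to receive at most (d+1)·LD(C) counterexamples.*

The description comes from the induction in Sauer's lemma [18]; compare the order shattering of [2].

**Lemma 5.2.** *For every G ⊆ {0,1}^j there is an injection κ_G from G to subsets of {1,…,j} with the following properties for each ρ ∈ G.*

1. *The set κ_G(ρ) is shattered by G.*
2. *For each i ∈ κ_G(ρ), some member of G begins with ρ₁⋯ρ_{i−1}(1−ρ_i).*

**Proof.** For j = 0, use the empty set. For j > 0, let G′ contain the strings of length j−1 that have an extension in G. Let G″ ⊆ G′ contain those that have both extensions. Define

$$
\kappa_G(\rho y)=\begin{cases}\kappa_{G''}(\rho)\cup\{j\}&\text{if }\rho\in G''\text{ and }y=1,\\ \kappa_{G'}(\rho)&\text{otherwise.}\end{cases}
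$$

The presence of j distinguishes the two cases. Within each case, ρ determines y. Hence the map is injective by induction. If G″ shatters a set, then G shatters that set together with j, which gives property 1. Property 2 holds at i = j by the definition of G″, and at smaller positions by induction. ∎

**Proof of Theorem 5.1.** Number E in increasing order from 1 and view concepts as bit strings. Let C_j be the set of their prefixes of length j. For ρ ∈ C_j, write κ(ρ) for κ_{C_j}(ρ), so that |κ(ρ)| ≤ d. Fix a concept h(ρ) ∈ C extending each such ρ.

The learner works in phases. At the start of a phase, its registers describe a prefix ρ of the target, of length j. The first register holds (j,ρ_j), and the next d hold the examples (i,ρ_i) for i ∈ κ(ρ). By injectivity, these determine ρ. Empty registers describe the empty prefix.

The learner proposes h(ρ). If it receives a counterexample (j′,y), then j′ > j, and it stores this example in register d+2. By minimality, the target begins with the first j′−1 bits of h(ρ), followed by y. Call this prefix ρ′. It is determined by the first d+2 registers.

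For each i ∈ κ(ρ′) in turn, the learner proposes a concept beginning with ρ′₁⋯ρ′_{i−1}(1−ρ′_i). One exists by Lemma 5.2. MINCHECK must return (i,ρ′_i), which is stored in the last d registers. The update that completes the description of ρ′ also moves it to the first d+1 registers and clears the rest. The register contents always determine the next step, so no bits are needed.

To ensure convergence, fix an enumeration of C and let h(ρ) be its first member extending ρ. The index of h(ρ) increases from phase to phase and never exceeds the index of the target.

For finite C, construct h(ρ) one bit at a time instead, always choosing a bit whose subclass has the larger Littlestone dimension. At position j′ the target takes the other bit. By (F1), the concepts extending ρ′ have smaller Littlestone dimension than those extending ρ. Thus at most LD(C) phases receive counterexamples, and each receives at most d+1. ∎

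*Remark.* Suppose that the order on E starts with a shattered set of size r. Until a proposal is correct on this set, all counterexamples come from it. States holding only these examples must therefore propose all 2^r patterns, so (2r+1)^k 2^b ≥ 2^r. Hence one memory bound suffices for all numberings of E if and only if VC(C) is finite.

### 5.2 Arbitrary Counterexamples

We construct programs that can be viewed as points in a sequence of nested planes.

Let n = 2^m with m ≥ 1. The *programs of width n* form the set P_n = {0,1}^n. For 1 ≤ j ≤ m, identify the strings of length n/2^j with the elements of a finite field F_j. The first n/2^{j−1} bits of a program p then form a point π_j(p) ∈ F_j².

A *line of level j* for width n is a set {(ξ, αξ+β) : ξ ∈ F_j}, where α,β ∈ F_j. A program p ∈ P_n *lies on* this line if the line contains π_j(p). Programs of other widths do not lie on it.

A *chain* u = (ℓ₁,…,ℓ_j) consists of lines of levels 1,…,j for one width. Its *region* R(u) is the set of programs lying on all these lines. The region of the empty chain contains all programs of all widths.

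**Language Family 1.** A *test of level j+1* is a triple (u;ℓ,ℓ′), where u has length j and both uℓ and uℓ′ are chains for one width. We allow ℓ = ℓ′. The domain is the set of all tests, numbered effectively. Program p computes the language

$$
L_p=\{(u;\ell,\ell') : p\in R(u)\text{ and }p\text{ lies on neither }\ell\text{ nor }\ell'\}.
$$

Put 𝓛_n = {L_p : p ∈ P_n} and 𝓛 = ⋃_n 𝓛_n.

This is an indexed family of recursive languages. A negative example says that if the target is in R(u), then it lies on ℓ or on ℓ′.

**Theorem 5.3.** *The family 𝓛 has VC dimension at most 6 and teaching dimension at most 2. Let k ≥ 1 and b ≥ 0, and let n be a power of two with*

$$
n\ \ge\ 2^{k+4}(k+2)\,(b+4^{k+1}). \tag{1}
$$

*With CHECK, every (k,b)-learner for 𝓛 converges on at most a fraction 2^{−n/2^{k+3}} of the complete specifications with target in 𝓛_n. For each remaining target, there is an infinite dialogue using only negative examples of level at most k+1.*

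We first establish the dimension bounds. Two properties of regions are used throughout.

- **(R1)** If u is a chain of length j−1 < m for width n, then π_j is a bijection from R(u) ∩ P_n to F_j².
- **(R2)** If two chains are *incomparable*, meaning that neither is a prefix of the other, their regions share at most one program.

Property (R1) follows by induction, because each line contains exactly one point with any given first coordinate. For (R2), nonempty chains of different widths have disjoint regions. For equal widths, apply (R1) at the first level where the chains differ, and use that distinct lines share at most one point.

**Lemma 5.4.** *The family 𝓛 has teaching dimension at most 2 and VC dimension at most 6.*

**Proof.** Take distinct level-1 lines ℓ and ℓ′ through p. Only p labels both (∅;ℓ,ℓ) and (∅;ℓ′,ℓ′) negatively. This also shows that distinct programs compute distinct languages.

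Now take r tests, and list the chains u, uℓ, uℓ′ of each. The labels given by a program are determined by the listed regions that contain it. Call a program *special* if it lies in the regions of two incomparable listed chains.

For a program that is not special, the listed chains whose regions contain it are precisely the listed prefixes of the longest such chain, if there is one. These programs produce at most 3r+1 patterns.

We count special programs using (R2). A single test contributes at most one. Consider two tests with first components u and u′.

- If u and u′ are incomparable, the two tests contribute at most one program, which lies in R(u) ∩ R(u′).
- If u = u′, they contribute at most four.
- If u is a proper prefix of u′, they contribute at most two. Indeed, each of uℓ and uℓ′ is either a prefix of all chains of the second test, or is incomparable with u′.

The total number of patterns is at most 3r+1+r+4·r(r−1)/2 = 2r²+2r+1. For r = 7 this is 113 < 2⁷. ∎

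The idea of the lower bound is as follows. The verifier offers two lines, one of which contains the target. While the learner remembers this offer, or holds examples from inside both lines, it has one register fewer for searching inside either line. Once it commits to one line, the verifier offers a new pair. We show that the abandoned line can always have been the one containing the target. The loss of one register per level resembles the pebbling argument of Cook and Rackoff [6].

#### 5.2.1 A Verifier without a Target

Fix k, b and n satisfying (1), and fix a (k,b)-learner. Put q = |F_{k+1}| = 2^{n/2^{k+1}}. All lines below are for width n.

Consider the complete 4-ary tree of depth k+1. It has I = (4^{k+1}−1)/3 internal nodes and 4I nonroot nodes. Split the children of each internal node into *pair 0* and *pair 1*.

A *labeling* g assigns a level-j line g(w) to each node w of depth j ≥ 1. Let u_g(v) be the chain of labels on the path from the root to v, and put R_g(v) = R(u_g(v)).

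A *symbol* is a pair (v,σ), where v is internal and σ ∈ {0,1}. Under g it denotes the negatively labeled test (u_g(v);ℓ,ℓ′), where ℓ and ℓ′ label the children in pair σ. The symbol is *below* v and below every ancestor of v. It *mentions* these nodes and the two children in pair σ.

A *configuration* s consists of k registers that are empty or hold symbols, b bits, and a *current pair* for each internal node. The number of configurations is

$$
M=(2I+1)^k\,2^{b+I}.
$$

We say that s mentions a node if one of its symbols does. Replacing symbols by their examples and dropping the current pairs gives a learner state g(s). This state depends on g only through the labels of the nodes mentioned by s.

An internal node v is *ripe* if some register is below v, and all registers below v are below one and the same child in the current pair of v. Under g, each configuration s has a successor, defined by one of two steps.

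- **Switch.** If there is a ripe node, change the current pair of the first such node in a fixed order.
- **Query.** Otherwise, let p be the program proposed in state g(s). Start at the root. As long as the current pair of the present node contains a child w that s mentions and with p lying on g(w), move to the first such child. At the node v where this walk stops, return the symbol (v,σ), where σ is the current pair of v. Apply the learner's update to its example. Represent each retained example by the first symbol denoting it among the old symbols and the new one. Keep all current pairs.

The walk stops at an internal node. To see this, suppose that it moves from v to w. Since w is mentioned, some register is below v. Since v is not ripe, some register below v is not below w. Each move therefore decreases the number of registers below the present node, so there are at most k moves.

A switch makes its node unripe and does not affect the ripeness of other nodes. Hence at most I switches occur consecutively.

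Call g *clean* if, for every configuration s and every nonroot node w not mentioned by s, the program proposed in g(s) does not lie on g(w).

**Lemma 5.5.** *A uniformly random labeling is clean with probability at least 1−4IM/q. Under a clean labeling, the example returned in each query step refutes the proposal.*

**Proof.** If s does not mention w, the proposal in g(s) is independent of g(w). A fixed program lies on a random level-j line with probability at most 1/|F_j| ≤ 1/q. A union bound gives the first claim.

If the walk for p stops at v, then p ∈ R_g(v). The stopping rule shows that p lies on no line of a mentioned child in the current pair. Cleanliness gives the same conclusion for unmentioned children. Thus L_p contains the returned test, which is labeled negatively. ∎

#### 5.2.2 Supplying the Target

The examples in this process need not all be consistent with one target. We now replace portions of the process by valid dialogues, keeping the learner states at their ends fixed.

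A node v is *open* in a configuration if every nonroot node on the path to v, including v, belongs to the current pair of its parent.

**Definition 5.1.** A *v-segment* under g is a finite or infinite sequence of consecutive steps, starting from any configuration, such that:

1. it contains a query step;
2. v is open in all its configurations;
3. its first configuration, and its last if there is one, do not mention v.

Its *ends* are the pair (s,s′) of its first and last configurations. We put s′ = ∞ for an infinite segment, and regard ∞ as mentioning no node.

A target t ∈ P_n *realizes* (s,s′) under g if valid counterexamples for L_t can lead the learner from g(s) to g(s′) in one or more rounds. For s′ = ∞, we require an infinite dialogue from g(s). In both cases we allow only negative examples of level at most k+1. They need not be the examples used in the segment.

Let Pr_v refer to the following experiment: choose g uniformly, and then choose t uniformly from R_g(v) ∩ P_n. Define

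$$
\varepsilon_v={\Pr}_v[\text{some }v\text{-segment has ends that }t\text{ does not realize}].
$$

**Lemma 5.6.** *If v is a leaf, then ε_v ≤ 2M²/q.*

**Proof.** The labels off the path to v are independent of t. Thus, except with probability 4I/q, the target lies on none of them. Assume this, and assume that g is clean.

Consider a query step of a v-segment that returns (v′,σ). If v′ is an ancestor of v, then pair σ contains the next node on the path, because v is open. So t lies on one of the two offered lines. If v′ is off the path, then t does not lie on g(v′), so t ∉ R_g(v′). In both cases the test is negative for t.

By Lemma 5.5, the example also refutes the proposal. Hence every v-segment is itself a valid dialogue for t. The assumptions fail with probability at most 4I(M+1)/q. Since I ≥ 5, we have 4I ≤ 2^I ≤ M, and the bound follows. ∎

**Lemma 5.7.** *If v is internal, then*

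$$
\varepsilon_v\le M(M+1)\sum_{w\text{ child of }v}\bigl(\varepsilon_w+q^{-1/2}\bigr).
$$

**Proof.** Cut a v-segment into pieces by removing the switch steps at v. Within each piece the current pair of v is constant, so both children in that pair are open.

At the start of a piece, neither of these children is mentioned. Either the piece starts the segment, in which case v is not mentioned, or it follows a switch, in which case all registers below v are below a child in the other pair.

At the end of a finite piece, at least one of these children is not mentioned. Either the piece ends the segment, in which case v is not mentioned, or v is ripe. In the latter case all registers below v are below one child of the pair, and none mentions the other child.

Therefore every piece containing a query step is a w-segment for some child w of v. The other pieces and the removed switches do not change the learner's state.

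Suppose that t realizes the ends of all these w-segments. Concatenating the dialogues shows that t realizes the ends of the v-segment. This includes infinite segments, since they have either an infinite last piece or infinitely many pieces with a query step.

For a child w and a pair (s,s′) that does not mention w, let Z(w,s,s′) be the event that (s,s′) are the ends of a w-segment and t does not realize them. We have shown that

$$
\varepsilon_v\le\sum_{w,s,s'}{\Pr}_v[Z(w,s,s')].
$$

By definition, Pr_w[Z(w,s,s′)] ≤ ε_w. There are at most M(M+1) pairs (s,s′). It remains to prove, for each such event Z, that

$$
{\Pr}_v[Z]\le{\Pr}_w[Z]+q^{-1/2}. \tag{2}
$$

Let j be the depth of w. Condition on all labels except ℓ = g(w). Whether (s,s′) are the ends of a w-segment now depends only on ℓ. Let Λ be the set of lines for which they are.

The learner states at the two ends do not depend on ℓ, because w is not mentioned. So whether t realizes (s,s′) depends only on t. By (R1), the targets in R_g(v) ∩ P_n that fail to realize it correspond to a fixed set W ⊆ F_j².

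Put δ = |W|/|F_j|² and δ(ℓ) = |W ∩ ℓ|/|F_j|. Under Pr_v, the point π_j(t) is uniform in the plane and independent of ℓ. Under Pr_w, it is uniform on ℓ. The two conditional probabilities of Z are therefore

$$
\mathbb E_\ell[\mathbf 1_\Lambda(\ell)\,\delta]
\qquad\text{and}\qquad
\mathbb E_\ell[\mathbf 1_\Lambda(\ell)\,\delta(\ell)].
$$

For a random line, the values αξ+β at distinct ξ are uniform and pairwise independent. Thus δ(ℓ) is an average of |F_j| pairwise independent indicators. It has mean δ and variance at most 1/q. The two probabilities differ by at most 𝔼|δ(ℓ)−δ| ≤ q^{−1/2}. Averaging over the other labels proves (2). ∎

**Proof of Theorem 5.3.** The dimension bounds are Lemma 5.4. Let η_j be the maximum of ε_v+q^{−1/2} over nodes v of depth j. Lemmas 5.6 and 5.7 give

$$
\eta_{k+1}\le 9M^2q^{-1/2},\qquad \eta_j\le 9M^2\eta_{j+1}.
$$

Hence ε_root ≤ (3M)^{2k+4}q^{−1/2}. Since 2I+1 ≤ 4^{k+1},

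$$
\log(3M)\le 2+k(2k+2)+b+I\le b+4^{k+1}.
$$

Using (1), we obtain

$$
\varepsilon_{\rm root}\le 2^{(2k+4)(b+4^{k+1})-n/2^{k+2}}\le 2^{-n/2^{k+3}}.
$$

Let s₀ have empty registers, zero bits and all current pairs equal to 0. For every g, the infinite run from s₀ is a root-segment, and g(s₀) is the learner's initial state. Under Pr_root, the target is uniform in P_n. So all but an ε_root fraction of targets admit an infinite dialogue from the initial state. ∎

### 5.3 Minimal vs. Arbitrary Counterexamples

**Corollary 5.8.** *We have cegis_reg ⊊ mincegis_reg. For every numbering of the tests, a (14,0)-learner identifies 𝓛 with MINCHECK. No (k,b)-learner identifies 𝓛 with CHECK.*

**Proof.** Every response of MINCHECK is a possible response of CHECK, which gives the inclusion. The other claims follow from Theorems 5.1 and 5.3. ∎

By [5], the family 𝓛 has a proper compression scheme of constant size. The corollary shows that no bounded proper representation can be updated deterministically from counterexamples in a way that guarantees convergence.

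## 6 Analysis for Finite Language Classes

We now determine how much memory arbitrary counterexamples require in the worst case. The upper bound also covers partial specifications.

### 6.1 An Upper Bound

**Theorem 6.1.** *Let C be finite, with VC(C) = d ≥ 1 and LD(C) = λ. Some (2λ+1, O(dλ))-learner converges with CHECK on every specification.*

The learner covers the class by subclasses of smaller Littlestone dimension and searches them in turn. The list of subclasses may be too long to index with the available bits, so the learner records its position using two counterexamples. Addressing a cover through examples that refute well-spread concepts is also the device in Chernikov's Lemma 3.2 [5].

**Lemma 6.2.** *Let 𝓕 be a family of subsets covering a finite nonempty set B. Suppose that this system and its dual have VC dimension at most an integer a ≥ 2. Then there are a cover B₁,…,B_τ ∈ 𝓕 and pairs (f_j,f′_j) ∈ B², for 1 ≤ j ≤ τ, such that for all U,U′ ∈ 𝓕 the set*

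$$
J(U,U')=\{j:f_j\in U,\ f'_j\in U'\}
$$

*has size at most a^{O(1)}.*

**Proof.** The minimax theorem gives a value 0 < γ ≤ 1 and two distributions. The first is on B and gives each U ∈ 𝓕 measure at most γ. The second is on 𝓕 and covers each element with probability at least γ.

Applying (F4) to the second distribution gives a cover of size τ ≤ Kaγ⁻¹ log(2/γ). Applying it to the first gives a multiset of size z ≤ Kaγ⁻² log(2/γ), of which each U contains at most a 2γ fraction.

Since log(2/γ) = O(γ^{−1/4}), there is an absolute K′ ≥ 1 such that γ ≤ (K′a)^{−4} implies

$$
\tau\le\gamma^{-3/2}/4,\qquad z+1\le\gamma^{-3}.
$$

If γ is larger than this threshold, then τ ≤ a^{O(1)} and any pairs will do.

Otherwise, draw all f_j and f′_j independently and uniformly from the multiset. For fixed U and U′,

$$
\Pr\bigl[|J(U,U')|\ge13a\bigr]\le(4\gamma^2\tau)^{13a}\le\gamma^{13a/2}.
$$

Only the traces of U and U′ on the multiset matter. By (F2), there are at most (z+1)^{2a} ≤ γ^{−6a} pairs of traces. The total failure probability is at most γ^{a/2} < 1. ∎

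**Proof of Theorem 6.1.** We define a procedure Search(B) for B ⊆ C. It stops the whole dialogue if a proposal is accepted. Otherwise it returns, and it does so only if the specification refutes every member of B. All choices below are fixed in advance for each B.

If |B| ≤ 1, propose its member, if any, and return unless it is accepted.

Suppose that |B| ≥ 2. By (F1), for each x we can choose a label y_x such that

$$
U_x=\{c\in B:c(x)\ne y_x\}
$$

has smaller Littlestone dimension than B. Call a counterexample (x,y) *expected* if y = y_x. Within B, an expected counterexample refutes exactly U_x, and an unexpected one refutes exactly B∖U_x.

Whenever a proposal of the present call receives an unexpected counterexample (x,y), store it in place of this call's other examples, run Search(U_x), and return. Subject to this rule, proceed as follows.

1. If some c ∈ B belongs to no U_x, propose c. Any counterexample is unexpected.
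2. Otherwise the sets U_x cover B. By (F3), Lemma 6.2 applies with a = 2^{d+1}. For j = 1,…,τ, propose f_j and then f′_j, receiving expected counterexamples at x and x′. Then j ∈ J(U_x,U_{x′}). Store these two examples and the rank of j in that set, replacing the record for j−1. Run Search(B_j). Return after the last j.

Induction on LD(B) shows that the procedure terminates and has the stated property. Since some member of C is correct, Search(C) ends with acceptance.

It remains to count memory. The argument of each active call is determined by the records of its callers. Given that argument, the call's two examples and rank determine j. The rank and the position within the procedure take O(d) bits. At most λ calls with |B| ≥ 2 are active at once, and each uses two registers. One further register lets the innermost call hold the response to f_j while it proposes f′_j. Calls and returns between two proposals are performed within a single update. ∎

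### 6.2 Tightness

**Lemma 6.3.** *For 1 ≤ D ≤ log n, the restriction of 𝓛_n to tests of level at most D has Littlestone dimension less than 5(D+1).*

**Proof.** Tests for other widths are constant on P_n, so we work within P_n. A *cell* is a singleton, of height 0, or the region of a chain of length j ≤ D, of height D+1−j. By (R2), the intersection of a cell Y with such a region is Y, is empty, or is a cell of smaller height.

Consider a cell Y of positive height and a test (u;ℓ,ℓ′). There are three cases.

- If Y ⊄ R(u), label 1 occurs only in Y ∩ R(u).
- If Y is contained in R(uℓ) or R(uℓ′), label 1 does not occur.
- Otherwise, label 0 occurs only in Y ∩ R(uℓ) and Y ∩ R(uℓ′).

In each case, one label is confined to at most two cells of smaller height.

Let N(h,r) be the largest number of leaves that the programs in a cell of height at most h can reach in a decision tree of depth r. Then N(0,r) = N(h,0) = 1, and

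$$
N(h,r)\le N(h,r-1)+2N(h-1,r-1).
$$

Induction gives N(h,r) ≤ 4^h(3/2)^r. If all leaves are reached, then (4/3)^r ≤ 4^{D+1}, so r < 5(D+1). ∎

**Corollary 6.4.**

1. *For all k ≥ 1 and b ≥ 0, there is a finite class of VC dimension at most 6 and Littlestone dimension less than 5(k+2) that no (k,b)-learner identifies with CHECK.*
2. *With ⌊√n⌋ bits, the least number of registers needed to identify 𝓛_n with CHECK is Θ(log n).*

**Proof.** For part 1, choose n satisfying (1) and restrict 𝓛_n to tests of level at most k+1. Programs remain distinct on this domain, and the dialogues of Theorem 5.3 use only these tests. Lemma 6.3 bounds the dimension.

For part 2, inequality (1) holds for large n with b = ⌊√n⌋ and k = ⌊(log n)/3 − log log n⌋. In the other direction, Lemma 6.3 gives LD(𝓛_n) = O(log n). Theorem 6.1 then uses O(log n) registers and O(log n) bits. ∎

Table 1 summarizes the number of registers needed for identification.

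| Class | MINCHECK | CHECK |
|---|---|---|
| Countable, VC dimension d | at most 2d+2 | no bound in terms of d |
| Finite, VC dimension at most 6, Littlestone dimension at most λ, O(λ) bits | at most 14 | Θ(λ) in the worst case |
| 𝓛_n, with ⌊√n⌋ bits | at most 14 | Θ(log n) |

*Table 1: Memory required by the two verifiers.*

## 7 Conclusion

When candidates must belong to the class and all retained information is counted, the choice of counterexamples can decide whether synthesis converges. With minimal counterexamples, the VC dimension bounds the memory needed for identification. With arbitrary counterexamples, neither the VC dimension nor the teaching dimension does, and the worst case is linear in the Littlestone dimension. Several questions remain.

- Our lower bound concerns deterministic learners. Can a randomized learner with bounded memory converge almost surely on every finite class of bounded VC dimension?
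- The verifier in Theorem 5.3 may answer the same candidate differently at different times, as the oracles of [12] may. Does bounded memory suffice if each response depends only on the candidate and the specification?
- Theorem 5.1 uses a complete specification. Does a bound in terms of the VC dimension hold for minimal counterexamples drawn from an unknown finite test suite?
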